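# The Exact Price of Unbounded Corruptions in Smooth Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few grossly wrong evaluations can ruin a run of Bayesian optimisation. Ezzerg, Bogunovic and Knoblauch (2025) let an adversary overwrite $T_c$ of the $T$ observations arbitrarily, and proved a regret bound that is $\tilde O(T_c^2\sqrt T)$ for the squared exponential kernel. We determine the optimal regret when the objective is drawn from a smooth Gaussian process prior, such as a squared exponential prior or a Matérn prior with $\nu>2$. In every dimension, and for all $1\le T_c\le T$, it is

$$\Theta\Big(\sqrt T+T_c\sqrt{\log(eT/T_c)}\Big).$$

We also find the exact leading constant of the corruption term. It depends on the dimension and the noise level, but not on the kernel. Regret can thus be sublinear exactly when $T_c=o(T)$, and robustness is free in order exactly when $T_c=O(\sqrt{T/\log T})$.

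## 1 Introduction

Bayesian optimisation (BO) looks for the maximum of an expensive function, which it models as a draw from a Gaussian process (GP). Its classical guarantees, such as those of GP-UCB (Srinivas et al., 2012), require every evaluation to be correct up to light-tailed noise. A crashed simulation or a faulty instrument breaks this requirement.

Three lines of work bear on the problem. The first bounds the total magnitude of the corruptions by some $C_{\rm mag}$ (Lykouris et al., 2018; Bogunovic et al., 2020). For objectives in a reproducing kernel Hilbert space (RKHS), Bogunovic et al. (2022) obtain regret $\tilde O(\sqrt{T\gamma_T}+C_{\rm mag}\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain. Cai and Scarlett (2021) show that deterministic algorithms must pay $\Omega(C_{\rm mag}(\log T)^{d/2})$ for the squared exponential kernel and $\Omega(C_{\rm mag}^{\nu/(\nu+d)}T^{d/(\nu+d)})$ for Matérn kernels. Near-optimal bounds are known for linear rewards (He et al., 2022) and Lipschitz rewards (Kang et al., 2023). At a quadratic peak, the corruption term of the latter is $C_{\rm mag}^{2/(d+2)}T^{d/(d+2)}$.

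The second line bounds only the number $T_c$ of corruptions. Chen and Wang (2023) use such a budget in dynamic pricing. Ezzerg et al. (2025), whose work is closest to ours, introduce it in BO. Their best bound is

$$R_T=\tilde O\Big((1+T_c)^{3/2}\sqrt{\beta'_T\,T(\gamma_T+T_c)}\Big),\tag{1}$$

where $\beta'_T$ is the confidence parameter of GP-UCB. It is sublinear only for $T_c\ll T^{1/4}$. Truncating the observations gives $C_{\rm mag}=\tilde O(T_c)$, so the additive bounds above are also relevant benchmarks.

The third line has no corruptions. It exploits the fact that a smooth GP sample path is quadratic near its maximum (de Freitas et al., 2012). In this way Scarlett (2018) proves bounds of $O(\sqrt{T\log T})$ and $\Omega(\sqrt T)$ in one dimension, and Iwazaki (2025) proves $\tilde O(\sqrt T)$ for GP-UCB with sufficiently smooth kernels. We show that the shape of the peak also determines the price of corruption.

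**Contributions.** For smooth priors and noise variance $\sigma^2$, we give an algorithm whose corruption term is additive, with leading order

$$\kappa_d\,\sigma\,T_c\sqrt{\log(eT/T_c)},\qquad \kappa_d=\frac{\pi\,\Gamma(\frac{d+1}2)}{2\,\Gamma(\frac d2)}.$$

No information gain appears. We then prove that no algorithm improves on this rate or on this constant, even if it knows the prior and $T_c$. To our knowledge, neither the upper nor the lower bound was known, even up to constant factors. Our contribution is the corruption term. We treat the $\sqrt T$ term as well so that the characterisation is complete.

## 2 Background

We work in the continuous Bayesian setting, which is Case 2 of Ezzerg et al. (2025), with twice differentiable sample paths. The assumptions are stated in Appendix B. They hold for squared exponential kernels and Matérn kernels with $\nu>2$, on boxes, polytopes and balls.

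### 2.1 Bayesian Optimisation with GPs

An objective $f\sim\mathcal{GP}(0,k)$ is drawn once. In round $t=1,\dots,T$, a possibly randomised algorithm queries a point $x_t$ of a compact set $\mathcal X\subset\mathbb R^d$ and observes

$$y_t=f(x_t)+\epsilon_t+c_t.$$

The noise variables $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$ is known. The regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$.

### 2.2 Frequency-Constrained Corruption

**Definition 1 (Adversary with budget $T_c$).** The adversary knows $f$, the algorithm and the past. It chooses $c_t\in[-\infty,\infty]$, possibly at random, after seeing $x_t$ and $f(x_t)+\epsilon_t$. At most $T_c$ of the $c_t$ are nonzero.

This is the model of Ezzerg et al. (2025). They let the adversary force any observed value, but do not specify whether it sees the clean value first. We allow this, as in the strong adversary of Kang et al. (2023), so our upper bound holds under either reading.

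The *optimal regret* $Q_\delta(T,T_c)$ is the infimum of those $r$ for which some algorithm has $\mathbb P(R_T\le r)\ge1-\delta$ against every adversary with budget $T_c$. As in (1), the probability includes the draw of $f$.

### 2.3 Medians and Total Variation

Two classical facts of robust statistics convert a number of corruptions into a magnitude (see Huber, 1964; Chen et al., 2018). First, overwriting a small fraction $p$ of a Gaussian sample moves its median by at most about $\sqrt{2\pi}\sigma p$. Second, an adversary can simulate a shift of the mean of that size by overwriting each value with probability at most $p$. We therefore write

$$C=\sqrt{2\pi}\,\sigma T_c,\qquad L=\log(eT/T_c).$$

## 3 Probes and the Cost of Robustness

Our basic operation is a finite difference in the style of Kiefer and Wolfowitz (1952), computed from medians. For $u$ uniform on the unit sphere of $\mathbb R^d$, let

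$$m=\mathbb E|u_1|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)},\qquad\text{so that}\qquad \kappa_d\sigma T_c\sqrt L=\frac{C\sqrt L}{\sqrt8\,m}.$$

Fix $\eta\in(0,1/100]$. For a finite list $U$ of unit vectors and $s\in\mathbb R^U$, put $\|s\|=|U|^{-1}\sum_{u\in U}|s(u)|$. Identify $v\in\mathbb R^d$ with the function $u\mapsto\langle v,u\rangle$. By the uniform law of large numbers we can fix $U$ so that

$$(1-\eta)m|v|\le\|v\|\le|v|\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$

**Definition 2 (Probe).** A probe of a function $F$ with centre $z$, radius $h$ and size $n$ queries each point $z\pm hu$, $u\in U$, exactly $n/(2|U|)$ times. It returns

$$s(u)=\frac{\operatorname{med}(z+hu)-\operatorname{med}(z-hu)}{4h},$$

where $\operatorname{med}$ is the median of the observations at a point. We write $\operatorname{fit}(s)$ for a minimiser of $\|s-v\|$ over $v\in\mathbb R^d$.

The triangle inequality and (2) give

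$$|\operatorname{fit}(s)-v|\le\frac4m\|s-v\|\qquad\text{for all }v\in\mathbb R^d.\tag{3}$$

The following heuristic, which is not used in the proofs, explains the rate. Let $F(x)=F(\theta)-|x-\theta|^2$, and probe at radius $\alpha/\sqrt t$ at time $t$. This costs $\alpha^2$ per unit of $\log t$, or about $\alpha^2L$ in total.

Suppose the centre is at distance $D$ from $\theta$. The adversary can make it look optimal by cancelling the slope, at an average cost of $2mD\alpha/\sqrt t$ per round. Its budget lasts until $4mD\alpha\sqrt t=C$, by which time it has caused regret

$$tD^2=\frac{C^2}{16m^2\alpha^2}.$$

Balancing the two costs gives $C\sqrt L/(2m)$. A further factor $\sqrt2$ is saved by adapting $\alpha$ to the time and the budget that remain.

## 4 Algorithms and Analysis

To realise this heuristic, an algorithm must first find the peak. It must then recover quickly from any attack that it notices, and certify how much budget the attack used.

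### 4.1 Localisation

The domain is a finite union of pieces $\chi([0,1]^d)$, and a box is a single piece. We remove the boundary by setting

$$F_\chi(w)=f\big(\chi(\sin^2\pi w_1,\dots,\sin^2\pi w_d)\big),\qquad w\in\mathbb R^d.$$

Let $q$ be a large integer and $t_1=q^7(T_c+\lceil T^{1/3}\rceil)$. For each piece, query every point of the periodic grid $(q^{-1}\mathbb Z/\mathbb Z)^d$ exactly $t_1$ times. Let $(\hat\chi,\hat w)$ have the largest median.

Let $\hat P$ be the estimate of $-\frac12\nabla^2F_{\hat\chi}(\hat w)$ given by central second differences of the medians. If $\hat P$ is not positive definite, replace it by the identity. All later probes are applied to

$$F(z)=F_{\hat\chi}(\hat w+\hat P^{-1/2}z).$$

### 4.2 Algorithm

Probe–Alarm–Audit (PAA) works in batches. Let $t_i=(1+\eta)^{i-1}t_1$, and let $n_i$ be the least multiple of $2|U|$ that is at least $\eta t_i$. For a parameter $B\ge1$, put

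$$W=\Big\lceil\frac{2\log(1/\eta)}{\log(1+\eta)}\Big\rceil,\qquad \ell_i=W+\log\frac T{t_i},\qquad b_i=\sigma B(t_iT)^{1/4}.$$

The algorithm maintains an overestimate $V_i$ of the remaining budget. It uses a narrow radius $h_i$ and a wide radius $H_i$, given by

$$\alpha_i^2=\frac{V_i}{m\sqrt{32\,\ell_i}},\qquad h_i^2=\frac{\alpha_i^2+b_i}{t_i},\qquad H_i^2=\frac{C/m+b_i}{t_i}.$$

**Algorithm 1 (PAA).** *Input:* $T,T_c,\sigma,\eta,B,q$. Stop as soon as $T$ queries have been made.

1. Localise as in Section 4.1. Set $z_1=0$ and $V_1=(1+2\eta)C$.
2. For $i=1,2,\dots$:
   - **Probe.** Obtain $s_i$ from a probe with centre $z_i$, radius $h_i$ and size $n_i$. If $\|s_i\|\le H_i$, call the batch *quiet* and set $z_{i+1}=z_i+\operatorname{fit}(s_i)$.
   - **Alarm.** Otherwise call the batch an *alarm*. Obtain $s_i'$ from a second probe with centre $z_i$, radius $H_i$ and size $n_i$. Set $z_{i+1}=z_i+\operatorname{fit}(s_i')$.
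   - **Audit.** If $i$ is an alarm immediately preceded by $W$ quiet batches, call it *audited* and set
   $$\omega_i=2\sum_{j=i-W}^{i-1}n_jh_j,\qquad \hat a_i=\omega_i\Big((1-3\eta)m|z_{i+1}-z_i|-40\eta^{-2}H_i\Big)_+.$$
   For every other batch set $\hat a_i=0$. Put $V_{i+1}=(V_i-\hat a_i)_+$.

Pairing a cheap estimate with a robust one is in the spirit of the fast and slow learners of Lykouris et al. (2018). Here the robust estimate is computed only on demand, and it also measures the attack.

### 4.3 Theoretical Guarantees

We first identify how much robustness is available at no cost in order.

**Theorem 1 (Zero-Cost Robustness).** *Under Assumptions 1–3 and for every sufficiently small fixed $\delta$, we have $Q_\delta(T,0)=\Theta(\sqrt T)$. Moreover, $Q_\delta(T,T_c)=O(\sqrt T)$ if and only if $T_c=O(\sqrt{T/\log T})$.*

This follows from our two main results.

**Theorem 2 (Regret for PAA).** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. There are parameters $\eta,B,q$ such that, for all $1\le T_c\le T$ and every adversary with budget $T_c$, with probability at least $1-\delta$,*

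$$R_T\le(1+\varepsilon)\,\kappa_d\,\sigma T_c\sqrt L+K_1\sigma\Big(\sqrt{T\log(2/\delta)}+T_cL^{1/4}\Big)+K_2\big(T_c+T^{1/3}\big).$$

*The constant $K_1$ depends only on $d$ and $\varepsilon$. The constant $K_2$ also depends on the prior, the domain, $\sigma$ and $\delta$.*

**Theorem 3 (Lower Bound).** *Let Assumptions 1–3 hold.*

*(i) For every $\varepsilon\in(0,1)$ there are $\delta_0>0$ and $M$ such that, if $\delta\le\delta_0$ and $M\le T_c\le T/M$, then*

$$Q_\delta(T,T_c)\ge(1-\varepsilon)\,\kappa_d\,\sigma T_c\sqrt L.$$

*(ii) There are $c,\delta_1,T_0>0$ such that $Q_\delta(T,T_c)\ge c(\sqrt T+T_c)$ for $\delta\le\delta_1$, $T\ge T_0$ and $0\le T_c\le T$.*

**Corollary 1 (Optimal Regret).** *Under Assumptions 1–3 and for every sufficiently small fixed $\delta$, we have $Q_\delta(T,T_c)=\Theta(\sqrt T+T_c\sqrt L)$ as $T\to\infty$, uniformly over $1\le T_c\le T$. If $\sqrt{T/\log T}\ll T_c\ll T$, then*

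$$\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{Q_\delta(T,T_c)}{\sigma T_c\sqrt L}=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{Q_\delta(T,T_c)}{\sigma T_c\sqrt L}=\kappa_d.$$

For example, $\kappa_1=\sqrt\pi/2$, and $\kappa_d\sim\pi\sqrt{d/8}$ for large $d$. The proofs are in Appendices D–F.

**Conditions for Sublinear Regret.** By Corollary 1, sublinear regret is possible if and only if $T_c=o(T)$. The bound (1) requires $T_c\ll T^{1/4}$. At the budget $T_c=T^{1/3}$ used in the experiments of Ezzerg et al. (2025), that bound is vacuous, whereas PAA has regret $O(\sqrt T)$.

### 4.4 Discussion

The bound (1) also covers finite domains, RKHS objectives, arbitrary convex domains and some rougher priors. We make no claim about those cases. For RKHS objectives, the lower bounds of Cai and Scarlett (2021) show that the price of corruption does depend on the kernel.

As in (1), the algorithm needs an upper bound on the number of corruptions. The constant $K_2$ is not explicit, and the localisation grid is exponentially large in $d$. PAA is designed to establish the optimal regret, and we report no experiments.

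Theorem 3(i) uses the adversary's sight of the clean value. Part (ii) does not, so PAA is still optimal up to a factor $O(\sqrt L)$ against adversaries that must decide whether to corrupt before seeing it.

## 5 Conclusion

Under a smooth GP prior, each unbounded corruption costs about $\kappa_d\sigma\sqrt{\log(T/T_c)}$ once corruption dominates the noise. To leading order, the most damaging attack imitates a slightly displaced peak, at a scale unknown to the learner. The corresponding question for Matérn priors with $\nu\le2$, whose peaks are not quadratic, is left open here.

## Appendix A. Notation

- $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix.
- $\Delta_g(x)=\max_{\mathcal X}g-g(x)$.
- $\Pi$ is the law of $f$ in the Banach space of $C^2$ functions on a compact convex neighbourhood of $\mathcal X$.
- $O(\eta)$ hides an absolute constant.
- $K$ is a constant that may change from line to line. In Appendix D it depends only on $d$ and $\eta$. In Appendix E it may also depend on the prior, the domain and $\sigma$.

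## Appendix B. Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is a finite union of sets $\chi([0,1]^d)$, where each $\chi$ is a $C^2$ diffeomorphism defined on a neighbourhood of the cube.

**Assumption 2 (Smooth Prior).** $f$ is a centred GP on $\mathbb R^d$ with almost surely $C^2$ paths. For each $x\in\mathcal X$, the vector $(f(x),\nabla f(x))$ has a nonsingular covariance matrix.

**Assumption 3 (Interior Peak; lower bounds only).** With positive probability, $f$ has a unique maximiser on $\mathcal X$, this maximiser is interior, and the Hessian there is negative definite.

Assumptions 2 and 3 hold for every stationary prior with $C^2$ paths and a spectral density $S$. Indeed,

$$\operatorname{Var}\big(af(x)+\langle v,\nabla f(x)\rangle\big)=\int\big(a^2+\langle v,\omega\rangle^2\big)S(\omega)\,d\omega>0\qquad\text{for }(a,v)\ne0.$$

For interior $x_0$, the function $k(x,x_0)=\int\cos\langle\omega,x-x_0\rangle S(\omega)\,d\omega$ has the property in Assumption 3, and so does every function $C^2$-close to it. It lies in the RKHS, whose closure is the support of $\Pi$ (van der Vaart and van Zanten, 2008). Squared exponential priors, and Matérn priors with $\nu>2$, have $C^2$ paths (Da Costa et al., 2023).

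We will twice use Gaussian regression. If $\xi$ is a nonsingular vector of values and first derivatives of $f$, then $f=f_0+\langle\xi,\phi\rangle$ with $f_0$ independent of $\xi$. Here $\phi=\operatorname{Cov}(\xi)^{-1}\mathbb E[\xi f]$ is deterministic. It is $C^2$ because the expectation is a Bochner integral in that space.

## Appendix C. Proof Structure

Appendix D first shows that localisation yields an almost exactly quadratic peak. It then fixes a high-probability event, on which the rest of the argument is deterministic. The audit never overstates what the adversary has spent (Lemma 6), and the wide probes have lower-order cost (Lemma 7). The regret from a misplaced centre is paid for by the decrease in $V_i$ (Lemma 8). A telescoping sum of $V_i\sqrt{\ell_i}$ completes the proof.

Appendix E constructs small tilts of $f$ that nearly preserve the prior. An algorithm with low regret must exhaust the adversary under most tilts, at most scales. Hardy's inequality shows how much exploration this requires.

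## Appendix D. Robust Regret Analysis (Adversarial Corruption)

### D.1 Regularity of the Peak

The first lemma is the usual genericity argument from Morse theory, applied to each face of the cube.

**Lemma 1.** *Almost surely, every critical point of every $F_\chi$ has a nonsingular Hessian.*

*Proof.* Put $g=f\circ\chi$. Let a critical point of $F_\chi$ correspond to $x\in[0,1]^d$, and let $\mathcal I=\{l:0<x_l<1\}$. Then $\partial_lg(x)=0$ for $l\in\mathcal I$. The Hessian of $F_\chi$ is block diagonal. One block is congruent to $\nabla^2_{\mathcal I\mathcal I}g(x)$, and the other diagonal entries are $\pm2\pi^2\partial_lg(x)$ for $l\notin\mathcal I$.

Fix $x_0$ in the cube and regress on $\xi=\nabla g(x_0)$, so that $g=g_0+\langle\xi,\phi\rangle$. The Jacobian $\phi'$ is the identity at $x_0$, and so is invertible on a neighbourhood. Fix a relatively open face with free coordinates $\mathcal I$. For $x$ in this face and neighbourhood, and $\lambda\in\mathbb R^d$ with $\lambda_{\mathcal I}=0$, define

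$$\Xi(x,\lambda)=\phi'(x)^{-\top}(\lambda-\nabla g_0(x)).$$

This is a $C^1$ map between spaces of dimension $d$, and $\nabla g(x)=\lambda$ exactly when $\Xi(x,\lambda)=\xi$. At such a point,

$$\phi'(x)^\top d\Xi=d\lambda-\nabla^2g(x)\,dx.$$

So the derivative of $\Xi$ is singular exactly when $\nabla^2_{\mathcal I\mathcal I}g(x)$ is.

A degenerate critical point therefore forces $\xi$ to be a critical value of $\Xi$, or to lie in $\Xi(\{\lambda_l=0\})$ for some $l\notin\mathcal I$. Given $g_0$, these sets are Lebesgue null by Sard's theorem, while $\xi$ has a density. Finitely many neighbourhoods, faces and pieces cover all cases. ∎

From now on let $\rho=m\eta^2/4$.

**Lemma 2 (Localisation).** *For almost every $f$ there is a finite $q_0(f)$ with the following property. If $q\ge q_0(f)$ and all grid medians have error at most $6\sigma q^{-3}$, then there is $\theta$ with $F(\theta)=\max_{\mathcal X}f$, $|\theta|\le q^{-1/2}$, and*

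$$|\nabla^2F(z)+2I|\le2\rho\qquad\text{whenever }|z-\theta|\le2q^{-1/2}.\tag{4}$$

*Proof.* Implied constants in this proof depend on $f$. Since $F_\chi$ is periodic, its gradient vanishes at a maximum. So some grid point has value $\max f-O(q^{-2})$, and hence so does the selected one.

By Lemma 1, only finitely many pairs $(\chi,w^*)$, modulo the period, attain $\max f$. The suboptimality grows quadratically away from them. For large $q$, the point $\hat w$ is therefore within $O(1/q)$ of such a $w^*$ in its own piece.

Second differences turn the errors of the medians into errors of size $O(1/q)$. Thus $\hat P+\frac12\nabla^2F_{\hat\chi}(w^*)\to0$ as $q\to\infty$, uniformly over the admissible errors. Take $\theta=\hat P^{1/2}(w^*-\hat w)$ and use continuity of the Hessian.

The threshold $q_0$ depends on $f$ only through its $C^2$ norm, the modulus of continuity of its Hessian and the constant of quadratic growth. It can therefore be taken measurable. ∎

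### D.2 High-Probability Events

If round $T$ falls in the localisation stage, there are no batches to analyse. Otherwise let $N$ be the batch containing it. Since $t_i\le t_1+\sum_{j<i}n_j$, we have $t_i\le T$ for $i\le N$.

For the analysis, complete batch $N$ with fictitious uncorrupted rounds, and treat it as an alarm whatever the value of $s_N$. This changes none of the first $T$ queries and only adds regret. Let $\mathcal A$ be the set of alarms.

A *group* is a set of observations from which one median is computed. Its *discrepancy* is the uniform distance between the empirical distribution function of its noise variables and that of $\mathcal N(0,\sigma^2)$. We define two events.

- $E_{\rm prior}$: $q\ge q_0(f)$ and $q\ge\max_{\mathcal X}f-\min_{\mathcal X}f$.
- $E_{\rm noise}$: every grid group has discrepancy at most $q^{-3}$, and every group in batch $i$ has discrepancy at most $\varkappa_i=\rho b_i/(2\sigma t_i)$.

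Each group is scheduled before its noise is drawn. For a group of size $n$, the discrepancy exceeds $\varkappa$ with probability at most $2e^{-2n\varkappa^2}$ (Massart, 1990). If there are $J$ pieces, this gives

$$\mathbb P(E_{\rm noise}^c)\le2Jq^de^{-2q}+\sum_{i:\,t_i\le T}8|U|\exp\Big(-\frac{\eta\rho^2B^2}{4|U|}\sqrt{T/t_i}\Big).$$

The $t_i$ grow geometrically, so the sum is at most $\delta/3$ for $B=K\sqrt{\log(2/\delta)}$. Next choose $q$ so large that the first term and $\mathbb P(E^c_{\rm prior})$ are each at most $\delta/3$, and

$$t_1\ge\frac{2|U|}{\eta^2},\qquad 2q^{-3}\le\eta,\qquad\frac{2|U|T_c}{\eta t_1}+\varkappa_1\le\eta,\qquad\frac{17H_1}{m\eta^2}\le q^{-1/2}.\tag{5}$$

Such a $q$ can be chosen independently of $T$ and $T_c$, because $T_c/t_1\le q^{-7}$ and $b_1/t_1\le\sigma Bq^{-21/4}$. For the rest of this appendix we work on $E_{\rm prior}\cap E_{\rm noise}$, which has probability at least $1-\delta$.

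### D.3 Technical Lemmas

**Lemma 3 (Medians).** *Suppose that a group of size $n$ has $j$ corruptions and discrepancy at most $\varkappa$, and that $p=j/n+\varkappa\le\eta$. Then its median has error at most $(1+\eta)\sqrt{2\pi}\,\sigma p$.*

*Proof.* The empirical distribution function of the observations is uniformly within $p$ of the true one. So the error $e$ satisfies $|\Phi(e/\sigma)-\frac12|\le p$, where $\Phi$ is the standard normal distribution function. At $x=(1+\eta)\sqrt{2\pi}\,p$ we have $\Phi(x)-\frac12\ge x(1-x^2/6)/\sqrt{2\pi}\ge p$. ∎

By (5), Lemma 3 applies to every group. In particular, the conclusion of Lemma 2 holds. Let $a_i$ be $(1+\eta)\sqrt{2\pi}\sigma$ times the number of corruptions in batch $i$, so that $\sum_ia_i\le(1+\eta)C$. Put

$$D_i=|z_i-\theta|,\qquad e_i=\frac{a_i}{2n_ih_i}.$$

The definitions give $h_i\le H_i$ and $\eta t_i\le n_i\le(1+\eta)\eta t_i$. They also give $(1+\eta)^{-1/2}\le H_{i+1}/H_i\le(1+\eta)^{-3/8}$. Hence

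$$\sum_{l\ge j}H_l\le\frac{4H_j}\eta,\qquad\text{and}\qquad t_i\le\frac{2t_j}{\eta^2},\quad H_j\le\frac{2H_i}\eta\quad\text{for }i-W\le j\le i.\tag{6}$$

**Lemma 4 (Accuracy of a Probe).** *Consider a probe in batch $i$ with radius $h\in\{h_i,H_i\}$, and suppose $D_i+h\le2q^{-1/2}$. Its regret is at most $(1+\rho)n_i(D_i^2+h^2)$, and its output satisfies*

$$\|s-(\theta-z_i)\|\le\rho D_i+2\rho h+\frac{a_i}{2n_ih}.\tag{7}$$

*Proof.* On the ball in (4) we have

$$F(\theta)-F(z)\le(1+\rho)|z-\theta|^2,\qquad|\nabla F(z)+2(z-\theta)|\le2\rho|z-\theta|.$$

Averaging the first inequality over $z_i\pm hu$ gives the regret bound. Integrating the second along the segment between these points shows that $(F(z_i+hu)-F(z_i-hu))/(4h)$ is within $\rho(D_i+h)$ of $\langle\theta-z_i,u\rangle$.

By Lemma 3, the average error of the $2|U|$ medians is at most $a_i/n_i+(1+\eta)\sqrt{2\pi}\sigma\varkappa_i$. Their contribution to the left side of (7) is at most $1/(2h)$ times this. Since $h^2\ge b_i/t_i$, the part involving $\varkappa_i$ is at most $\rho h$. ∎

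**Lemma 5 (Stability).** *Lemma 4 applies to every probe. If batches $j,\dots,i-1$ are quiet, then*

$$|D_i-D_j|\le\frac{16}{m\eta}H_j.\tag{8}$$

*If $i\in\mathcal A$, then*

$$D_{i+1}\le\eta^2D_i+\frac3\eta H_i.\tag{9}$$

*Proof.* By (3) with $v=0$, a quiet batch $l$ moves the centre by at most $4H_l/m$. With (6), this proves (8).

At an alarm to which Lemma 4 applies, (3) and (7) give

$$D_{i+1}\le\eta^2D_i+2\eta^2H_i+\frac{2a_i}{mn_iH_i}.$$

Since $a_i\le(1+\eta)C\le(1+\eta)mt_iH_i^2$, this implies (9).

In both cases $D_{i+1}\le D_i+4H_i/(m\eta)$. By induction, (5) and (6) give $D_i+H_i\le D_1+17H_1/(m\eta^2)\le2q^{-1/2}$ for every $i$. ∎

**Lemma 6 (The Audit Is Sound).** *We have $\sum_i\hat a_i\le(1+\eta)C$. Consequently $V_{i+1}=V_i-\hat a_i\ge\eta C$ for all $i\le N$.*

*Proof.* Let $i$ be audited and let $i-W\le j<i$. Batch $j$ is quiet, so (2) and (7) give $e_j\ge(1-2\eta)mD_j-2H_j$. By (8) and (6),

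$$e_j\ge(1-2\eta)mD_i-36\eta^{-2}H_i.$$

On the other hand, $|z_{i+1}-z_i|\le D_i+D_{i+1}$, so (9) gives

$$(1-3\eta)m|z_{i+1}-z_i|\le(1-2\eta)mD_i+3H_i/\eta.$$

The positive part in the definition of $\hat a_i$ is therefore at most $e_j$. Multiplying by $2n_jh_j$ and summing gives $\hat a_i\le\sum_{j=i-W}^{i-1}a_j$. These ranges of $j$ are disjoint for different audited alarms. ∎

We collect the lower-order terms in

$$\Lambda=t_1+CL^{1/4}+\sigma B\sqrt T.$$

**Lemma 7 (Alarms Are Cheap).** *There are $X_i\ge0$ such that*

$$D_i\le\eta h_i+X_i\quad(i\le N),\qquad\sum_{i\le N}t_iH_iX_i\le K\Lambda,\qquad\sum_{i\in\mathcal A}t_iH_i^2\le K\Lambda.$$

*Proof.* At an alarm $i<N$, (7) gives $H_i<\|s_i\|\le(1+\rho)D_i+2\rho h_i+e_i$. Hence

$$H_i\le2(D_i+e_i).\tag{10}$$

By (3) and (7), we have $D_{i+1}\le\eta^2D_i+2\eta^2h+4e_i/m$, where $h=h_i$ in a quiet batch and $h=H_i$ at an alarm. Using (10) in the second case, we get for all $i<N$

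$$D_{i+1}\le\tfrac14D_i+2\eta^2h_i+\tfrac8me_i.$$

Define $X_1=D_1$ and $X_{i+1}=\frac14X_i+\frac8me_i$. For $j\le i$, Lemma 6 gives $V_j/V_i\le(1+2\eta)/\eta$, and so $h_j^2\le\frac{1+2\eta}\eta(1+\eta)^{i-j}h_i^2$. Therefore

$$D_i-X_i\le2\eta^2\sum_{j<i}4^{-(i-1-j)}h_j\le3\eta^{3/2}h_i\le\eta h_i.$$

Lemma 6 also gives $H_i^2/h_i^2\le\sqrt{32\ell_i}/\eta\le K\sqrt L$. Thus

$$\sum_it_iH_ie_i\le\sum_i\frac{a_iH_i}{2\eta h_i}\le KCL^{1/4}.$$

Since $t_{i+1}H_{i+1}\le2t_iH_i$ and $H_1,D_1\le1$, the recursion for $X_i$ yields

$$\sum_it_iH_iX_i\le t_1+\frac12\sum_it_iH_iX_i+\frac{16}m\sum_it_iH_ie_i.$$

This proves the second claim.

Finally, (10) and the first claim give $H_i\le3(X_i+e_i)$ at every alarm $i<N$. Multiply by $t_iH_i$ and sum. The remaining term is $t_NH_N^2\le C/m+\sigma B\sqrt T$. ∎

**Lemma 8 (The Audit Pays for the Error).** *With $G_i=t_iD_i^2$,*

$$\sum_{i\in\mathcal A}G_i\le\frac{1+O(\eta)}{\sqrt8\,m}\sum_{i\le N}\hat a_i\sqrt{\ell_i}+K\Lambda.$$

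*Proof.* **Audited alarms.** For $i-W\le j<i$ we have $V_j=V_i$ and $\ell_j\le\ell_i+\eta W\le(1+\eta)\ell_i$. So $\alpha_j\ge(1-\eta)\alpha_i$, and

$$\omega_i\ge2\eta(1-\eta)\,\alpha_i\sqrt{t_i}\sum_{l=1}^W(1+\eta)^{-l/2}\ge4(1-\eta)^2\alpha_i\sqrt{t_i}.$$

By (9), $(1-\eta^2)D_i\le|z_{i+1}-z_i|+3H_i/\eta$. The definition of $\hat a_i$ then gives $D_i\le(1+O(\eta))\hat a_i/(m\omega_i)+KH_i$. Squaring, and using $\hat a_i\le V_i$ and the definition of $\alpha_i$, we obtain

$$G_i\le(1+O(\eta))\frac{\hat a_i^2}{16m^2\alpha_i^2}+Kt_iH_i^2\le(1+O(\eta))\frac{\hat a_i\sqrt{\ell_i}}{\sqrt8\,m}+Kt_iH_i^2.$$

**Other alarms.** Suppose that $i$ is not audited and that there is an earlier alarm. The most recent one, $i'$, satisfies $i'\ge i-W$. By (8), (9) and (6), we have $D_i\le\eta^2D_{i'}+KH_i$. Hence

$$G_i\le4\eta^2G_{i'}+Kt_iH_i^2.$$

If there is no earlier alarm, then $i\le W$, and (8) and (6) give $G_i\le Kt_1+Kt_iH_i^2$.

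Now sum over $\mathcal A$, move $4\eta^2\sum_{i\in\mathcal A}G_i$ to the left side, and apply Lemma 7. ∎

### D.4 Regret Analysis

*Proof of Theorem 2.*

**1. Error of the centres.** For a batch $j$, let $i\ge j$ be the first alarm from $j$ onwards. We claim that

$$D_j^2\le D_i^2+4\eta^2h_j^2+KH_jX_j.$$

This is clear if $D_j\le D_i$ or $D_j\le2\eta h_j$. Otherwise Lemma 7 gives $D_j\le2X_j$, and (8) gives $D_j^2-D_i^2\le2D_j(D_j-D_i)\le KH_jX_j$.

**2. Regret decomposition.** We have $\sum_{j\le i}n_j\le(1+\eta)^2t_i$. The second probe of alarm $i$ costs at most $2\eta(G_i+t_iH_i^2)$. By Lemma 4, Step 1 and Lemma 7, the total regret of the batches is at most

$$(1+O(\eta))\Big(\sum_{i\le N}n_ih_i^2+\sum_{i\in\mathcal A}G_i\Big)+K\Lambda.$$

**3. Cost of exploration.** We have $n_ih_i^2\le(1+\eta)\eta(\alpha_i^2+b_i)$ and $\sum_ib_i\le K\sigma B\sqrt T$. Put $\ell_0=\ell_1+\log(1+\eta)\le W+L$. Since $\ell_{i-1}-\ell_i=\log(1+\eta)$ and $\ell_i\ge1$,

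$$\eta\alpha_i^2=\frac{V_i}{\sqrt8\,m}\cdot\frac\eta{2\sqrt{\ell_i}}\le\frac{1+O(\eta)}{\sqrt8\,m}\,V_i\big(\sqrt{\ell_{i-1}}-\sqrt{\ell_i}\big).$$

**4. Telescoping.** By Lemma 6, $\hat a_i=V_i-V_{i+1}$. Hence

$$\sum_{i\le N}\Big[V_i\big(\sqrt{\ell_{i-1}}-\sqrt{\ell_i}\big)+\hat a_i\sqrt{\ell_i}\Big]=V_1\sqrt{\ell_0}-V_{N+1}\sqrt{\ell_N}\le(1+2\eta)C\big(\sqrt L+\sqrt W\big).$$

**5. Final bound.** Localisation costs at most $Jq^{d+1}t_1$. Combining Steps 2–4 with Lemma 8 gives

$$R_T\le(1+O(\eta))\frac{C\sqrt L}{\sqrt8\,m}+K\Lambda+Jq^{d+1}t_1.$$

Take $\eta$ to be a small multiple of $\varepsilon$, and substitute the values of $\Lambda$, $B$ and $t_1$. ∎

## Appendix E. Lower Bounds

The adversary below makes one objective look like another, as in Lykouris et al. (2018) and Cai and Scarlett (2021). In our setting both objectives must be typical under the prior, and all scales must be treated together.

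### E.1 Tilting the Prior

Fix $\eta\in(0,1/100]$. Choose $f^\circ$ in the support of $\Pi$ with the property in Assumption 3, and let $x_0$ be its maximiser. After a linear change of variables, $\nabla^2f^\circ(x_0)=-2I$.

Regress on $\xi=(f(x_0),\nabla f(x_0))$, so that $f=f_0+\langle\xi,\phi\rangle$. Let $\Psi(x)$ be the square matrix with columns $(\phi_l(x),\nabla\phi_l(x))$. It is $C^1$ in $x$, and $\Psi(x_0)=I$.

Choose $\varrho\in(0,1]$ small, and then a small open $C^2$ ball $\mathcal G$ about $f^\circ$. We have $\Pi(\mathcal G)>0$, and we can arrange that every $g\in\mathcal G$ has these properties:

- $g$ has a unique maximiser $\theta=\theta(g)$, and $|\Psi(\theta)^{-1}|\le2$;
- the ball of radius $\varrho$ about $\theta$ lies in $\mathcal X$, and $|\nabla^2g+2I|\le2\eta$ on it;
- $|x-\theta|^2\le K\Delta_g(x)$ for all $x\in\mathcal X$.

For $p\in\mathbb R^d$ and $g\in\mathcal G$, define

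$$\psi=\langle\Psi(\theta)^{-1}(0,p),\phi\rangle,\qquad S_pg=g+\psi,\qquad\zeta(x)=(x-\theta)\mathbf 1\{|x-\theta|\le\varrho\}.$$

Then $\psi(\theta)=0$, $\nabla\psi(\theta)=p$ and $\|\psi\|_{C^2}\le K|p|$.

**Lemma 9.** *There is $p_0>0$ such that the following holds for $0<|p|\le p_0$. The map $S_p$ is injective on $\mathcal G$, and every measurable $\varphi\ge0$ satisfies*

$$\int_{\mathcal G}\varphi(S_pg)\,\Pi(dg)\le2\int\varphi\,d\Pi.\tag{11}$$

*Moreover, for all $g\in\mathcal G$, the following inequalities hold on $\mathcal X$:*

- *(a) $\Delta_g\ge(1-\eta)|\zeta|^2$;*
- *(b) $|\psi|\le|\langle p,\zeta\rangle|+K|p|\Delta_g$ and $\psi^2\le K|p|^2\Delta_g$;*
- *(c) $\Delta_{S_pg}\ge\Delta_g+(1-2\eta)|p|^2/4-|\psi|$;*
- *(d) $\Delta_{S_pg}\ge|p|^2/16-K\Delta_g$.*

*Proof.* The map $S_p$ leaves $f_0$ unchanged and sends $\xi$ to $\xi+\Psi(\theta)^{-1}(0,p)$. For fixed $f_0$, the values of $\xi$ that give a member of $\mathcal G$ form an open convex set, bounded uniformly in $f_0$.

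By the implicit function theorem, $\theta$ is a $C^1$ function of $\xi$ with derivative bounded by $K$. So the map on $\xi$ is within $K|p|$ of the identity in $C^1$. For small $p$ it is injective, and both its Jacobian determinant and the ratio of the Gaussian densities are within $K|p|$ of $1$. Changing variables in $\xi$ and integrating over $f_0$ proves (11).

Claims (a) and (b) follow from Taylor's theorem and $|x-\theta|^2\le K\Delta_g(x)$. For (c), evaluate $S_pg$ at $\theta+p/2$ to get

$$\max S_pg\ge\max g-(1+\eta)|p|^2/4+|p|^2/2-K|p|^3\ge\max g+(1-2\eta)|p|^2/4.$$

Claim (d) follows from (b), (c) and $|\psi|\le|p|^2/16+4\psi^2/|p|^2$. ∎

Below, we suppose that some algorithm has $\mathbb P(R_T>r)\le\delta$ against every adversary with budget $T_c$, and derive a contradiction. Put $\delta'=\delta/\Pi(\mathcal G)$. Let $\mathbb P_0$ describe an uncorrupted run on $g\sim\Pi(\cdot\mid\mathcal G)$. The event

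$$E=\Big\{\sum_{t\le T}\Delta_g(x_t)\le r\Big\}$$

satisfies $\mathbb P_0(E)\ge1-\delta'$.

### E.2 Proof of Theorem 3(i)

Let $r=(1-\varepsilon)C\sqrt L/(\sqrt8m)$. Take $\eta$ to be a small multiple of $\varepsilon$, and set $\delta_0=\eta\Pi(\mathcal G)/6$. By choosing $M$ large, we may assume that $T_c$ and $L$ are as large as needed.

**1. The attack.** For $0<|p|\le p_0$, define

$$\tau_p=\max\Big\{t\le T:\sum_{s\le t}|\psi(x_s)|\le(1-\eta)C\Big\},\qquad E_p=\Big\{\sum_{t\le\tau_p}\Delta_{S_pg}(x_t)>r\Big\}.$$

If $f\notin S_p\mathcal G$, the adversary does nothing. Otherwise it computes $g=S_p^{-1}f$. On seeing $x_t$, it knows whether $t\le\tau_p$. If so, it uses a maximal coupling to turn the clean observation into one with law $\mathcal N(g(x_t),\sigma^2)$. This changes the value with probability

$$2\Phi\Big(\frac{|\psi(x_t)|}{2\sigma}\Big)-1\le\frac{|\psi(x_t)|}{\sqrt{2\pi}\,\sigma}.$$

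If the budget is ignored, $(\tau_p,x_1,\dots,x_{\tau_p})$ has the same law as in an uncorrupted run on $g$. The conditional probabilities of a change sum to at most $(1-\eta)T_c$. The number of changes minus this sum is a martingale with variance at most $T_c$. By Chebyshev's inequality, more than $T_c$ changes are needed with probability at most $1/(\eta^2T_c)$.

The actual adversary stops when its budget is exhausted. The algorithm's guarantee against it, together with (11), gives

$$\mathbb P_0(E_p)\le2\delta'+\frac1{\eta^2T_c}\le\frac\eta2.$$

Hence $\mathbb P_0(E_p\mid E)\le\eta$.

**2. One trajectory that resists most attacks.** Put

$$\bar r=\frac{r+C+3}{1-2\eta},\qquad t_0=\bar rL^2,\qquad D_-=\sqrt{\eta\bar r/T},\qquad D_+=1/L.$$

Since $\bar r\asymp T_c\sqrt L$, for large $L$ we have $\log(T/t_0)\ge(1-\eta)L$, $0<\log(D_+/D_-)\le L$ and $2D_+\le p_0$.

For an outcome $(g,x_1,\dots,x_T)$, let $\beta(D)$ be the fraction of unit vectors $v$ for which $E_{2Dv}$ occurs. By Step 1 and Fubini's theorem, some outcome in $E$ satisfies

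$$\int_{D_-}^{D_+}\beta(D)\,\frac{dD}D\le\eta L.\tag{12}$$

Fix this outcome. The rest of the proof is deterministic.

**3. Exploration is necessary at most scales.** For real $s,t\in(0,T]$, write $\zeta_s=\zeta(x_{\lceil s\rceil})$ and

$$A(t)=\int_0^t|\zeta_s|^2ds,\qquad Z(t)=\int_0^t|\zeta_s|\,ds,\qquad Z_v(t)=\int_0^t|\langle v,\zeta_s\rangle|\,ds.$$

By Lemma 9(a), $A(T)\le r/(1-\eta)\le(1-\eta)\bar r$. For $t\in[t_0,T]$, the number

$$D(t)=\sqrt{(\bar r-A(t))/t}$$

therefore lies in $[D_-,D_+]$.

Suppose that a unit vector $v$ satisfies $2D(t)Z_v(t)\le(1-2\eta)C$, and let $p=2D(t)v$. By Lemma 9(b),

$$\sum_{s\le\lfloor t\rfloor}|\psi(x_s)|\le(1-2\eta)C+Kr/L\le(1-\eta)C.$$

So $\tau_p\ge\lfloor t\rfloor$. Parts (a) and (c) of Lemma 9, with $\varrho\le1$ and $D(t)\le1$, now give

$$\sum_{s\le\lfloor t\rfloor}\Delta_{S_pg}(x_s)\ge(1-2\eta)\big(A(t)+tD(t)^2\big)-C-2=r+1.$$

Thus $E_p$ occurs, and such vectors $v$ form a fraction at most $\beta(D(t))$ of the sphere. The average of $Z_v(t)$ over $v$ is $mZ(t)$. Hence

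$$D(t)Z(t)\ge\big(1-\beta(D(t))\big)\frac{(1-2\eta)C}{2m}.$$

Since $A$ is nondecreasing, $-d\log D(t)/d\log t\ge\frac12$ almost everywhere. So (12) implies $\int_{t_0}^T\beta(D(t))\,dt/t\le2\eta L$. Using $(1-\beta)^2\ge1-2\beta$, we obtain

$$\int_{t_0}^TD(t)^2Z(t)^2\,\frac{dt}t\ge(1-2\eta)^2(1-5\eta)\frac{C^2L}{4m^2}.\tag{13}$$

**4. Hardy's inequality.** Hardy's inequality (Hardy et al., 1952, Theorem 327) states that

$$Y(t):=\frac14\int_0^t\Big(\frac{Z(s)}s\Big)^2ds\le\int_0^tZ'(s)^2ds=A(t).$$

The left side of (13) therefore satisfies

$$\int_{t_0}^T(\bar r-A(t))\frac{Z(t)^2}{t^2}\,dt\le4\int_0^T(\bar r-Y)\,dY\le2\bar r^2.$$

It follows that $\bar r\ge(1-O(\eta))C\sqrt L/(\sqrt8m)$. But for large $L$, the definition of $\bar r$ gives $\bar r\le(1-\varepsilon+O(\eta))C\sqrt L/(\sqrt8m)$. This is a contradiction. ∎

### E.3 Proof of Theorem 3(ii)

This is a two-point argument of the kind used by Shamir (2013) and Scarlett (2018). Take $\eta=1/100$ and $\delta_1=\Pi(\mathcal G)/5$, and let $K$ be the constant in Lemma 9.

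**The $\sqrt T$ term.** Let $r=c\sqrt T$ and $|p|^2=16(K+2)r/T$, so that $|p|\le p_0$ for large $T$. On $E$, Lemma 9(d) shows that the regret with respect to $S_pg$ is at least $2r$.

Compare uncorrupted runs on $g$ and on $S_pg$. Stop each run just before it observes the first query that takes $\sum_t\Delta_g(x_t)$ above $r$. The stopped run determines $E$. By Lemma 9(b), the Kullback–Leibler divergence between the stopped runs is at most $K|p|^2r/(2\sigma^2)$. This is at most $1/8$ for small $c$.

By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/4$. Integrating over $\mathcal G$ and using (11) gives $1-\delta'-\frac14\le2\delta'$, which contradicts $\delta'\le\frac15$.

**The $T_c$ term.** Let $|p|=p_0$ and $r=T_cp_0^2/(16(K+2))$. The adversary replaces the first $T_c$ observations by $0$. The first $T_c$ queries then have the same law under $g$ and under $S_pg$. If their regret for $g$ is at most $r$, then by Lemma 9(d) their regret for $S_pg$ is at least $2r$. So (11) gives $1-\delta'\le2\delta'$, again a contradiction. ∎

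## Appendix F. Optimal Regret and Zero-Cost Robustness

*Proof of Corollary 1.* Theorem 2 gives $Q_\delta=O(\sqrt T+T_c\sqrt L)$. For the converse, let $M$ be as in Theorem 3(i) with $\varepsilon=\frac12$. For $M\le T_c\le T/M$, combine the two parts of Theorem 3. Outside this range, $T_c\sqrt L=O(\sqrt T+T_c)$, so part (ii) suffices.

The function $x\mapsto x\sqrt{\log(eT/x)}$ is increasing on $[1,T]$. For fixed $a>0$, its value at $x=a\sqrt{T/\log T}$ is $(1+o(1))\,a\sqrt{T/2}$. So if $\sqrt{T/\log T}\ll T_c\ll T$, then $\sqrt T=o(T_c\sqrt L)$ and $L\to\infty$.

Theorem 2 then bounds the upper limit by $\kappa_d$ for every $\delta$. Theorem 3(i) bounds the lower limit from below by $(1-\varepsilon)\kappa_d$ for $\delta\le\delta_0(\varepsilon)$. ∎

*Proof of Theorem 1.* Theorems 2 and 3(ii) give $c\sqrt T\le Q_\delta(T,0)\le Q_\delta(T,1)=O(\sqrt T)$. By Corollary 1, $Q_\delta(T,T_c)=O(\sqrt T)$ exactly when $T_c\sqrt L=O(\sqrt T)$. By the calculation in the previous proof, this holds exactly when $T_c=O(\sqrt{T/\log T})$. ∎
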